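# Exact Error of the Hard-Margin Kernel Classifier in Fixed Dimension via Sparse Grids and Poisson Calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hard-margin support vector machine with a universal kernel fits every training label, including the wrong ones. We determine what this costs on new data when the input dimension $d\ge2$ is fixed and the sample size grows. The result covers product kernels with power-law spectra, such as the $\ell_1$-Laplace and product Matérn kernels. The score at a test point is asymptotically Gaussian, and two scalar equations give its mean and variance. This yields the limiting test error, margin, and expected fraction of support vectors. For the $\ell_1$-Laplace kernel with labels flipped at rate $\rho$, the limiting error on clean labels is $\rho^{9/4+o(1)}$ as $\rho\to0$. It does not depend on the dimension, the bandwidth, the input density, or the decision boundary. No Gaussian or independence assumption is placed on the features.

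## 1. Introduction

Many classifiers are trained until they make no training errors, even when some labels are wrong. The standard example is the hard-margin support vector machine (SVM) of Boser et al. (1992). It selects, from a reproducing kernel Hilbert space (RKHS), the function of least norm that classifies the sample with unit margin. Belkin et al. (2018) observed that such overfitted kernel classifiers still predict well under label noise. They also showed that norm-based bounds cannot explain this, and they called for a theory that can.

The natural question is to find the limit of the test error for a fixed kernel and a fixed distribution. Cover and Hart (1967) answered it for the nearest-neighbor rule. Mallinar et al. (2022) call overfitting *tempered* if the limit lies strictly between the Bayes error and the error of random guessing. They call its dependence on the noise level the *noise profile*. To our knowledge, this limit has not been found for the hard-margin SVM with any standard kernel in any fixed dimension $d\ge2$. The present paper finds it for product kernels.

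### 1.1. Main Contributions

First, we derive the limiting distribution of the SVM score, and hence its limiting error (Theorem 1). The overfitting is tempered, and the noise profile is explicit.

Second, we obtain the exact asymptotics of the margin and of the expected number of support vectors (Theorem 2).

Third, we give a route to Gaussian behavior in fixed dimension. It rests on an $L^4$ inequality for product kernels, which shows that the influence of any one training point is spread thinly over many others.

### 1.2. Related Work

Rigorous work on kernel overfitting in fixed dimension mostly concerns least-squares interpolation, which is linear in the labels. Rakhlin and Zhai (2019), Buchholz (2022), and Haas et al. (2023) prove inconsistency, and Karhadkar et al. (2026) study harmful overfitting in Sobolev spaces. Barzilai and Shamir (2024) prove upper bounds that are nearly tempered. Misiakiewicz and Saeed (2024) justify spectral risk formulas under concentration hypotheses on the features. For classification, Kornowski et al. (2023) prove tempered overfitting of ReLU networks in dimension one.

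Exact formulas for maximum-margin classifiers go back to the replica calculations of Gardner (1988) and Dietrich et al. (1999). Proofs exist for Gaussian features (Montanari et al. 2019, Loureiro et al. 2021) and for certain other features as the dimension grows (Montanari et al. 2023). Our scalar equations have the form familiar from that literature, but its hypotheses do not cover a fixed kernel on a fixed cube.

Our proof borrows several ideas:

- The leave-one-out expansion follows El Karoui (2018), with the self-concordance of Bach (2010).
- The primal–dual comparison is modeled on the Gaussian min–max method (Thrampoulidis et al. 2015).
- Applying a Poincaré inequality twice is in the spirit of Chatterjee (2009).
- The quadrature in Lemma EC.7 is a sign-constrained form of the multilevel scheme of Wasilkowski and Woźniakowski (2007).
- Sparse-grid expansions are classical (Bungartz and Griebel 2004). Ding et al. (2021) use them to compare function norms for product kernels. The $L^4$ estimate behind Proposition 2 is a version of an inequality of Temlyakov (see Dũng et al. 2018).

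Section 2 formulates the problem. Sections 3 and 4 introduce the two main tools, Section 5 states the results, and Section 6 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

Fix $d\ge2$ and $\mathscr X=[0,1]^d$. Let $(X_i,Y_i)$, $i\ge1$, be independent copies of $(X,Y)\in\mathscr X\times\{\pm1\}$, and let $\eta(x)=\Pr(Y=1\mid X=x)$.

**Assumption 1.** $X$ has a density $p$ that is bounded above and away from zero, and $\eta_0\le\eta\le1-\eta_0$ for some $\eta_0>0$. Both $p$ and $\eta$ are continuous at almost every point.

**Assumption 2.** The kernel is $k(x,x')=\int S(\omega)e^{2\pi i\omega\cdot(x-x')}d\omega$ with $S(\omega)=\prod_{j=1}^dS_j(\omega_j)$. Each $S_j$ is even, positive, and continuous, and $|t|^\alpha S_j(t)\to c_j\in(0,\infty)$ as $|t|\to\infty$, for a common $\alpha>1$.

The $\ell_1$-Laplace kernel $e^{-\theta\|x-x'\|_1}$ has $\alpha=2$. A product of Matérn-$\nu$ kernels has $\alpha=2\nu+1$. We write $\beta=1-1/\alpha$. The RKHS $\mathscr H$ has norm $\|h\|_{\mathscr H}^2=\int|\hat h|^2/S$, and the hard-margin SVM is
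$$
\hat f_N=\arg\min\{\|h\|_{\mathscr H}:\ Y_ih(X_i)\ge1\text{ for }i\le N\}.
$$
The kernel matrix is almost surely positive definite, so $\hat f_N$ and its Lagrange multipliers exist and are unique. A *support vector* is a sample point with a positive multiplier.

### 2.1. Two Obstacles in Fixed Dimension

The first obstacle is that the features are far from Gaussian. The ball of $\mathscr H$ whose radius is $\|\hat f_N\|_{\mathscr H}$ eventually contains any fixed member of $\mathscr H$, so no central limit theorem holds uniformly over it.

The second obstacle is that the problem is barely strongly convex. Low frequencies cost almost nothing in norm, so two nearly optimal functions could in principle make very different predictions. We exclude this using support vectors of both signs.

## 3. Product Kernels and Sparse Grids

For real $n>0$, define $\kappa=\kappa_n$ by $\int S/(\kappa+nS)\,d\omega=1$. For a bounded weight $w\ge0$, put
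$$
|h|_w^2=\kappa\|h\|_{\mathscr H}^2+n\int_{\mathscr X}wh^2 .
$$
Let $\langle\cdot,\cdot\rangle_w$ be the inner product and $c_w$ the reproducing kernel of this norm. The subscripts $0$ and $1$ denote constant weights. Lebesgue norms are taken on $\mathscr X$ unless stated otherwise.

**Proposition 1.** *(i) As $n\to\infty$,*
$$
\kappa_n\sim A_0^\alpha n^{1-\alpha}(\log n)^{\alpha(d-1)},\qquad A_0=\frac{2^d(c_1\cdots c_d)^{1/\alpha}\,\pi/\alpha}{(d-1)!\,\sin(\pi/\alpha)}.
$$
*(ii) Let $w$ and $g$ be bounded, with $\inf w>0$. At every interior point $x$ where both are continuous,*
$$
c_w(x,x)\to w(x)^{-\beta},\qquad n\int_{\mathscr X}c_w(x,x')^2g(x')\,dx'\to\beta w(x)^{-\beta-1}g(x).
$$

For $l\in\mathbb N_0^d$, partition $\mathscr X$ into dyadic boxes with sides $2^{-l_1},\dots,2^{-l_d}$. Consider the functions that are polynomials of coordinate degree less than $\lceil\alpha\rceil$ on each box. The *sparse-grid space* $\mathscr V_j$ is the sum of these spaces over $|l|=l_1+\dots+l_d\le j$. Let $P_j$ be the $L^2$ projection onto $\mathscr V_j$, and set $M_j=2^j(j+1)^{d-1}$. Let $J$ be the largest integer with $M_J\le n$. Then $M_J\asymp n$ and $n/\kappa\asymp2^{\alpha J}$.

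**Proposition 2.** *The kernel of $P_j$ satisfies $P_j(x,x)\le CM_j$. For all $h\in\mathscr H$,*
$$
\|h-P_jh\|_2^2\le C2^{-\alpha j}\|h\|_{\mathscr H}^2,\qquad \|h-P_jh\|_\infty^2\le C2^{-\alpha j}M_j\|h\|_{\mathscr H}^2,\tag{1}
$$
$$
\|h\|_\infty\le C|h|_1,\qquad n\|h\|_4^4\le C(\log n)^{1-d}|h|_1^4.\tag{2}
$$

The factor $(\log n)^{1-d}$ is the small parameter of our analysis. It tends to zero exactly when $d\ge2$.

## 4. The Scalar Model

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $I(\xi)=\xi\Phi(\xi)+\phi(\xi)$.

**Proposition 3.** *For $\eta\in(0,1)$ and $\alpha>1$, the system*
$$
\eta I(\xi_+)=(1-\eta)I(\xi_-),\qquad(\alpha-1)(\xi_++\xi_-)=\frac{\Phi(\xi_+)}{I(\xi_+)}+\frac{\Phi(\xi_-)}{I(\xi_-)}\tag{3}
$$
*has a unique solution, which is continuous in $(\eta,\alpha)$. Define*
$$
m=\frac{\xi_--\xi_+}{\xi_++\xi_-},\qquad s=\frac2{\xi_++\xi_-},\qquad q=\eta\Phi(\xi_+)+(1-\eta)\Phi(\xi_-).
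$$
*Then $s>0$, and $m$ has the sign of $2\eta-1$. Let $G$ be standard normal and independent of a label $Y$ with $\Pr(Y=1)=\eta$. The shortfall $e=(1-Y(m+sG))_+$ satisfies*
$$
\Pr(e>0)=q,\qquad \mathbb E[Ye]=0,\qquad \mathbb E[YeG]=-sq,\qquad \mathbb Ee^2=s^2q/\beta.\tag{4}
$$

We write $m(x),s(x),q(x)$ for the values at $\eta=\eta(x)$.

## 5. Asymptotic Analysis

### 5.1. Test Error

We first study a smoothed problem with a logistic loss and a small $L^2$ penalty. By (2), its solution is asymptotically Gaussian at a typical point. A monotonicity argument identifies the mean and variance, and it also produces approximate multipliers for the SVM. We then repair the violated constraints at negligible cost, which makes the duality gap small. Finally, a uniform law of large numbers on a small batch of the sample shows that the two solutions agree on test points.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every bounded measurable $g$ and every $t\in\mathbb R$,*
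$$
\int_{\mathscr X}g(x)\mathbf 1\{\hat f_N(x)\le t\}\,dx\ \longrightarrow\ \int_{\mathscr X}g(x)\,\Phi\Big(\frac{t-m(x)}{s(x)}\Big)dx
$$
*in probability. In particular, the test error of $\operatorname{sign}\hat f_N$ converges in probability to*
$$
\int_{\mathscr X}\Big[\min(\eta,1-\eta)+|2\eta-1|\,\Phi(-|m|/s)\Big]p\,dx .
$$

Unless $\eta=1/2$ almost everywhere, this limit lies strictly between the Bayes error and $1/2$.

### 5.2. Margin and Support Vectors

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. Then, in probability,*
$$
\frac{\kappa_N\|\hat f_N\|_{\mathscr H}^2}{N}\ \longrightarrow\ V:=\frac1{\alpha-1}\int_{\mathscr X}(pq)^\alpha s^2\,dx .
$$
*The expected fraction of support vectors converges to $\int qp\,dx$.*

### 5.3. The Noise Profile

**Corollary 1.** *In addition, let $Y$ be an almost everywhere continuous clean label $y_0(X)$, flipped independently with probability $\rho\in(0,1/2)$. The test error against $y_0$ converges in probability to $\mathcal E(\rho)=\Phi((\xi_+-\xi_-)/2)$, where $\xi_\pm$ solve (3) with $\eta=1-\rho$. As $\rho\to0$,*
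$$
\mathcal E(\rho)=\rho^{\left(\frac{2\alpha-1}{2\alpha-2}\right)^2+o(1)},\qquad q\sim\frac{2\alpha}{\alpha-1}\,\rho\log\frac1\rho .
$$

The exponent always exceeds one. At low noise the SVM therefore beats the nearest-neighbor rule, whose limiting clean error is $\rho$.

**Table 1.** Rounded values from (3) for the $\ell_1$-Laplace kernel.

| Flip probability $\rho$ | 0.001 | 0.01 | 0.1 | 0.3 |
|---|---|---|---|---|
| Clean error $\mathcal E(\rho)$ | 0.00011 | 0.0047 | 0.098 | 0.31 |
| Support vector fraction $q$ | 0.016 | 0.093 | 0.43 | 0.72 |

## 6. Concluding Remarks

For product kernels in fixed dimension, the hard-margin SVM has a limiting error that depends on the kernel only through $\alpha$. Several questions remain. We prove no rate of convergence, and the logarithm in (2) suggests that convergence may be slow. We treat the SVM without an intercept and require some noise at every input. Isotropic kernels need different methods, because the second inequality in (2) relies on the product structure.

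## References

Bach F (2010) Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4.

Barzilai D, Shamir O (2024) Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.

Belkin M, Ma S, Mandal S (2018) To understand deep learning we need to understand kernel learning. *ICML*.

Boser B, Guyon I, Vapnik V (1992) A training algorithm for optimal margin classifiers. *COLT*.

Buchholz S (2022) Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.

Bungartz H-J, Griebel M (2004) Sparse grids. *Acta Numerica* 13.

Chatterjee S (2009) Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Chen LHY, Goldstein L, Shao Q-M (2011) *Normal Approximation by Stein's Method*. Springer.

Cover T, Hart P (1967) Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.

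Dietrich R, Opper M, Sompolinsky H (1999) Statistical mechanics of support vector networks. *Phys. Rev. Lett.* 82.

Ding L, Tuo R, Zhang X (2021) High-dimensional simulation optimization via Brownian fields and sparse grids. arXiv:2107.08595.

Dũng D, Temlyakov V, Ullrich T (2018) *Hyperbolic Cross Approximation*. Birkhäuser.

El Karoui N (2018) On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* 170.

Gardner E (1988) The space of interactions in neural network models. *J. Phys. A* 21.

Haas M, Holzmüller D, von Luxburg U, Steinwart I (2023) Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. arXiv:2305.14077.

Karhadkar K, Sietsema A, Needell D, Montúfar G (2026) Harmful overfitting in Sobolev spaces. arXiv:2602.00825.

Kornowski G, Yehudai G, Shamir O (2023) From tempered to benign overfitting in ReLU neural networks. *NeurIPS*.

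Last G, Penrose M (2011) Martingale representation for Poisson processes with applications to minimal variance hedging. *Stochastic Process. Appl.* 121.

Last G, Penrose M (2017) *Lectures on the Poisson Process*. Cambridge University Press.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces*. Springer.

Loureiro B, et al. (2021) Learning curves of generic features maps for realistic datasets with a teacher-student model. *NeurIPS*.

Mackey L, Jordan M, Chen R, Farrell B, Tropp J (2014) Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.* 42.

Mallinar N, et al. (2022) Benign, tempered, or catastrophic: A taxonomy of overfitting. arXiv:2207.06569.

Misiakiewicz T, Saeed B (2024) A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.

Montanari A, Ruan F, Saeed B, Sohn Y (2023) Universality of max-margin classifiers. Preprint.

Montanari A, Ruan F, Sohn Y, Yan J (2019) The generalization error of max-margin linear classifiers. Preprint.

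Rakhlin A, Zhai X (2019) Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.

Thrampoulidis C, Oymak S, Hassibi B (2015) Regularized linear regression: A precise analysis of the estimation error. *COLT*.

Wasilkowski G, Woźniakowski H (2007) The power of standard information for multivariate approximation in the randomized setting. *Math. Comp.* 76.

---

# Supplemental Material

## EC.1. Deterministic Estimates

### EC.1.1. Proof of Proposition 1

Put $F(\theta)=\int S/(1+\theta S)$, so that $\kappa=F(n/\kappa)$. For fixed $b>0$, the set $\{\min_j|\omega_j|\ge b,\ \prod_j|\omega_j|\le T\}$ has volume asymptotic to $2^dT(\log T)^{d-1}/(d-1)!$. The part of $\{\prod_j(1+|\omega_j|)\le T\}$ where $\min_j|\omega_j|\le b$ has volume $O(T(\log T)^{d-2})$. Hence $\operatorname{vol}\{S>t\}$ has the first of these asymptotics, with $T=(c_1\cdots c_d/t)^{1/\alpha}$. Dominated convergence gives
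$$
\theta F(\theta)=\int_0^\infty\frac{\operatorname{vol}\{S>t/\theta\}}{(1+t)^2}\,dt\sim A_0\,\theta^{1/\alpha}(\log\theta^{1/\alpha})^{d-1}.
$$
This proves (i), and it shows that $F(an/\kappa)/\kappa\to a^{-\beta}$ for every $a>0$. By the same computation, the region $\min_j|\omega_j|\le b$ contributes $o(F(\theta))$ to $F(\theta)$.

Let $r=1/(1+\theta S)$ and $E_\nu(\omega)=\exp|\log(S(\omega+\nu)/S(\omega))|-1$. A shift by $\nu$ changes each of $r$ and $Sr$ by a relative amount at most $E_\nu$. Also, $E_\nu\le C(1+|\nu|)^{\alpha d}$, and $E_\nu(\omega)\to0$ as $\min_j|\omega_j|\to\infty$. Therefore
$$
\int E_\nu^2\,Sr=o(F(\theta))\quad\text{for each }\nu.\tag{EC.1}
$$
Translate $x$ to the origin. We use the formula
$$
\kappa\,c_w(0,0)=\sup_h\frac{h(0)^2}{\|h\|_{\mathscr H}^2+(n/\kappa)\int_{\mathscr X}wh^2}.
$$

*Upper bound.* Take $0<a<w(0)$ and $\theta=an/\kappa$. Let $\chi$ be a smooth cutoff with $0\le\chi\le1=\chi(0)$, supported in the part of $\mathscr X$ where $w\ge a$. With $\tilde r(\omega)=\int\hat\chi(\nu)r(\omega+\nu)\,d\nu$, we have $h(0)=\int(1-r)\widehat{\chi h}+\int\tilde r\hat h$. Thus
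$$
h(0)^2\le\big(\theta\|\chi h\|_2^2+\|h\|_{\mathscr H}^2\big)\Big(\int\theta S^2r^2+\int S|\tilde r|^2\Big).
$$
Minkowski's inequality, (EC.1), and dominated convergence give $\int S|\tilde r-r|^2=o(F(\theta))$. So the second factor is $(1+o(1))F(\theta)$.

*Lower bound.* Take $a>w(0)$, $\theta=an/\kappa$, and $\hat h=Sr$. Then $h(0)=\|h\|_{\mathscr H}^2+\theta\int_{\mathbb R^d}h^2=F(\theta)$. Plancherel's theorem and (EC.1) give
$$
\theta\int_{\mathbb R^d}|e^{\pi ix_j}-1|^2h(x)^2dx=o(F(\theta))\quad\text{for each }j.
$$
So the part of $\theta\int_{\mathscr X}h^2$ outside any fixed ball around the origin is $o(F(\theta))$. The supremum is therefore at least $(1-o(1))F(\theta)$.

Letting $a\to w(0)$ proves the first limit in (ii). The map $t\mapsto c_{w+tg}(x,x)$ is convex near zero, with derivative $-n\int c_w(x,\cdot)^2g$ at zero. Convergence of convex functions to a differentiable limit implies convergence of derivatives, which proves the second limit. ∎

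### EC.1.2. Proof of Proposition 2

In one variable, let $Q_l$ be the $L^2[0,1]$ projection onto the piecewise polynomials of level $l$, with $Q_{-1}=0$. For $l\ge1$, splitting $\hat h$ at $|\omega|=2^l$ and using local polynomial approximation gives
$$
\|(Q_l-Q_{l-1})h\|_2^2\le C\int\min(1,2^{-l}|\omega|)^{2\lceil\alpha\rceil}|\hat h|^2 .
$$
Hence $h\mapsto(2^{\alpha l/2}(Q_l-Q_{l-1})h)_{l\ge0}$ is bounded from the one-dimensional RKHS to $\ell^2(L^2)$. Taking tensor products, the orthogonal components $h_l=\bigotimes_j(Q_{l_j}-Q_{l_j-1})h$ satisfy
$$
\sum_l2^{\alpha|l|}\|h_l\|_2^2\le C\|h\|_{\mathscr H}^2 .
$$
On each box $B$ of shape $l$, we have $h_l^2\le C2^{|l|}\int_Bh_l^2$. The Cauchy–Schwarz inequality now gives the bound on $P_j(x,x)$ and (1). Taking $j=J$ gives the first part of (2).

Boxes of shapes $l$ and $l'$ intersect in volume at most $2^{-|l\vee l'|}$.  Therefore
$$
\|h_lh_{l'}\|_2\le C2^{|l\wedge l'|/2}\|h_l\|_2\|h_{l'}\|_2=C2^{-\|l-l'\|_1/4}\,2^{(|l|+|l'|)/4}\|h_l\|_2\|h_{l'}\|_2 .
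$$
Summing over $l,l'$ with Schur's test,
$$
\|h\|_4^2\le C\sum_l2^{|l|/2}\|h_l\|_2^2\le C2^{J/2}\sum_l(1+2^{\alpha(|l|-J)})\|h_l\|_2^2\le C2^{J/2}|h|_1^2/n .
$$
Since $2^J/n\asymp(\log n)^{1-d}$, the second part of (2) follows. ∎

### EC.1.3. Proof of Proposition 3

The function $I$ is an increasing, log-concave bijection from $\mathbb R$ to $(0,\infty)$, and $I'=\Phi$. So the first equation makes $\xi_-$ an increasing bijective function of $\xi_+$. The second equation reads $T(\xi_+)+T(\xi_-)=0$, where $T(\xi)=(\alpha-1)\xi-\Phi(\xi)/I(\xi)$ increases strictly from $-\infty$ to $\infty$. Existence, uniqueness, continuity, and the claims about signs follow.

Note that $\xi_\pm=(1\mp m)/s$. This gives the first two identities in (4), and Gaussian integration by parts gives the third. Put $b=\eta I(\xi_+)$. By (3), $q=(\alpha-1)b(\xi_++\xi_-)$. Since $\mathbb E(\xi+G)_+^2=\Phi(\xi)+\xi I(\xi)$, we get $\mathbb Ee^2=s^2[q+b(\xi_++\xi_-)]=s^2q/\beta$. ∎

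## EC.2. Analysis of a Smoothed Problem

### EC.2.1. Definition and Poisson Calculus

Fix $\tau\in(0,1/2]$. From now on, $m,s,q$ denote the scalar solution for the exponent $\alpha_\tau$ defined by $1-1/\alpha_\tau=(1-\tau)\beta$. As $\tau\to0$, they converge uniformly to the functions of Section 4. Put
$$
w=\Big(\frac{pq}{1-\tau}\Big)^\alpha,\qquad v=w^{-\beta},\qquad\text{so that}\quad pq/v=(1-\tau)w.
$$
These functions are almost everywhere continuous. Uniformly in $\tau$, they are bounded, and $s,q,w,v$ are bounded away from zero. By mollifying slowly, choose uniformly bounded $m_n\in\mathscr H$ with $\|m_n-m\|_2\to0$ and $|m_n|_0^2=o(n)$.

Attach an independent standard normal mark $W_i$ to each observation, and let $\mathsf P$ be the law of $Z_i=(X_i,Y_i,W_i)$. Let $\Pi$ be a Poisson process with intensity $n\mathsf P$, realized as an initial segment of $(Z_i)$. In this section, sums over $i$ run over $\Pi$. The symbols $z=(x,y,W)$ and $z'=(x',y',W')$ denote additional independent draws from $\mathsf P$, and $\mathbb E$ also averages over them. Expectations at a fixed input are written $\mathbb E_x$.

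For a functional $F$ and a family of functionals $g_z$, define
$$
D_zF=F(\Pi+z)-F(\Pi),\qquad\mathcal I(g)=\sum_ig_{Z_i}(\Pi-Z_i)-n\int g_z(\Pi)\,\mathsf P(dz).
$$
We use the Mecke formula $\mathbb E\sum_ig_{Z_i}(\Pi-Z_i)=n\mathbb Eg_z$ and the Poincaré inequality $\operatorname{Var}F\le n\mathbb E|D_zF|^2$ (Last and Penrose 2017). The definitions and the Mecke formula also give
$$
D_z\mathcal I(g)=g_z+\mathcal I(D_zg),\qquad \mathbb E[F\,\mathcal I(g)]=n\mathbb E[g_zD_zF],\tag{EC.2}
$$
$$
\mathbb E[\mathcal I(g)\mathcal I(\tilde g)]=n\mathbb E[g_z\tilde g_z]+n^2\mathbb E[D_{z'}g_z\,D_z\tilde g_{z'}].\tag{EC.3}
$$
These facts extend coordinatewise to Hilbert-valued functionals. All functionals below grow at most polynomially in $|\Pi|$ and the marks, so they have the required integrability.

For $L\ge1$, let $\lambda=Le^L$ and $\ell(t)=(L/\lambda)\log(1+e^{\lambda(1-t)})$. Then
$$
0<-\ell'<L,\qquad 0<\ell''\le L\lambda,\qquad|\ell'''|\le\lambda\ell'',\qquad|\ell''''|\le\lambda^2\ell''.\tag{EC.4}
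$$
Write $|\cdot|_*=|\cdot|_{\tau w}$. Let $k_*$ be its reproducing kernel and $\psi_x=k_*(\cdot,x)$. Define
$$
u=\arg\min_h\Big\{\tfrac12|h|_*^2+\sum_i\ell\big(Y_i(m_n+h)(X_i)\big)\Big\},\qquad f=m_n+u .
$$
With $a_i=-\ell'(Y_if(X_i))$, the optimality condition is $u=\sum_ia_iY_i\psi_{X_i}$. Put $\mu=\mathbb Eu$, $\tilde u=u-\mu$, and $\sigma(x)^2=\mathbb E_x\tilde u(x)^2$.

No constant depends on $n$. The constant $C_0$ is independent of all auxiliary parameters, $C_\tau$ may depend on $\tau$, and $C$ may depend on all of them. Comparison with $h=0$ gives $|u|_*^2\le C_0L|\Pi|$. Proposition 2 gives
$$
|\psi_x|_*\le C_\tau,\qquad n\|h\|_2^2\le C_\tau|h|_*^2,\qquad n\|h\|_4^4\le o(1)|h|_*^4,\tag{EC.5}
$$
where the $o(1)$ is deterministic.

### EC.2.2. Adding One Point

Let $b_i=\ell''(Y_if(X_i))$, and define on $(\mathscr H,|\cdot|_*)$
$$
R=\Big(\mathrm{Id}+\sum_ib_i\psi_{X_i}\otimes\psi_{X_i}\Big)^{-1},\qquad |h|_R^2=|h|_*^2+\sum_ib_ih(X_i)^2 .
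$$
Put $\Gamma(x,x')=(R\psi_x)(x')$, $\gamma(x)=\Gamma(x,x)$, and $\Lambda(x)=\sum_ib_i\Gamma(x,X_i)^4$. For any numbers $\theta_i$,
$$
|R\psi_x|_R^2=\gamma(x)\le C_\tau,\qquad\Big|R\sum_ib_i\theta_i\psi_{X_i}\Big|_R^2\le\sum_ib_i\theta_i^2.\tag{EC.6}
$$
Consequently $\Lambda\le C$. By (EC.5), $\int\Lambda\le o(1)|\Pi|/n$.

For a new point $z$, define the increment $\Delta_z=D_zu$, the fitted margin $t_z=y(f+\Delta_z)(x)$, the multiplier $a_z=-\ell'(t_z)$, and the linearized increment $\Delta_z^0=a_zyR\psi_x$. By (EC.5),
$$
n\int\Delta_z^0\otimes\Delta_z^0\,\mathsf P(dz)\preceq C_\tau L^2\,\mathrm{Id}.\tag{EC.7}
$$

**Lemma EC.1.** *We have $|\Delta_z|_*\le C_\tau L$, $|\Delta_z|_R\le C$, and $|\Delta_z-\Delta_z^0|_R^2\le C\Lambda(x)$.*

*Proof.* Define
$$
\mathcal G(h)=h+\sum_iY_i\big[\ell'(Y_i(f+h)(X_i))-\ell'(Y_if(X_i))\big]\psi_{X_i}.
$$
The two optimality conditions give $\mathcal G(\Delta_z)=a_zy\psi_x$. Pairing with $\Delta_z$ proves the first bound. So $\Delta_z$ and $\Delta_z^0$ are uniformly bounded on $\mathscr X$.

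By (EC.4), $\ell''$ changes by a bounded factor over a bounded distance. On uniformly bounded functions, $\mathcal G$ is therefore strongly monotone for $|\cdot|_R$, which proves the second bound. Taylor's formula gives $\mathcal G(\Delta_z^0)-\mathcal G(\Delta_z)=\sum_ib_i\theta_i\psi_{X_i}$ with $|\theta_i|\le C\Gamma(x,X_i)^2$. Pairing with $\Delta_z^0-\Delta_z$ proves the third bound. ∎

Let $A(x,t)$ solve $A=-\ell'(t+A\,\mathbb E_x\gamma(x))$. This deterministic function is nonincreasing in $t$, and its first three $t$-derivatives are bounded.

**Lemma EC.2.** $\mathbb E[(a_z-A(x,yf(x)))^2]\to0$.

*Proof.* By Lemma EC.1, $t_z=yf(x)+a_z\gamma(x)+O(\Lambda(x)^{1/2})$. The map $a\mapsto a+\ell'(t+a\,\mathbb E_x\gamma)$ has slope at least one, so
$$
|a_z-A(x,yf(x))|\le C\big(|\gamma(x)-\mathbb E_x\gamma(x)|+\Lambda(x)^{1/2}\big).
$$
By the Poincaré inequality, it suffices to prove $n\mathbb E\int(D_{z'}\gamma(x))^2dx\to0$. Call a term *negligible* if it has this property.

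A superscript $+$ marks quantities computed after adding $z'$, and $b'\le C$ is the curvature at the new point. Write $b_i^+=b_i(1+\theta_i)$. By (EC.4) and Lemma EC.1,
$$
\theta_i=\varkappa_i\Delta_{z'}^0(X_i)+\theta_i',\qquad\sum_ib_i\big(\theta_i'^2+\theta_i^4\big)\le C\Lambda(x'),
$$
where $|\varkappa_i|\le\lambda$ and $\varkappa_i$ does not depend on $z'$. The resolvent identity gives
$$
-D_{z'}\gamma(x)=b'\Gamma(x,x')\Gamma^+(x,x')+\sum_ib_i\theta_i\Gamma(x,X_i)\Gamma^+(x,X_i).
$$
The first term is negligible by the $L^4$ bound in (EC.5). The square of the contribution of $\theta'$ is at most $C\sum_ib_i\theta_i'^2\Gamma(x,X_i)^2$. Its integral against $n\,dx$ is at most $C\Lambda(x')$, so this contribution is negligible too.

Up to the bounded factor $a_{z'}y'$, what remains is $\sum_ib_i\varkappa_i\Gamma(x',X_i)\Gamma(x,X_i)\Gamma^+(x,X_i)$. We replace $\Gamma^+$ by $\Gamma$ here. The resolvent identity, (EC.6) for $R^+$, and $b_i^+\asymp b_i$ give
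$$
\sum_ib_i(\Gamma^+-\Gamma)(x,X_i)^2\le C\Big[\Gamma(x,x')^2+\sum_ib_i\theta_i^2\Gamma(x,X_i)^2\Big]\le C\big[\Gamma(x,x')^2+\Lambda(x')^{1/2}\big].
$$
The squared replacement error is at most this quantity times $C\sum_ib_i\Gamma(x',X_i)^2\Gamma(x,X_i)^2$. By (EC.5), its integral against $n\,dx$ is at most $o(1)+C\Lambda(x')^{1/2}$.

After the replacement, the sum equals $h_x(x')$, where $h_x=R\sum_ib_i\varkappa_i\Gamma(x,X_i)^2\psi_{X_i}$ does not depend on $z'$. By (EC.5) and (EC.6), $n\int h_x(x')^2dx'\le C\Lambda(x)$. So this last term is also negligible. ∎

### EC.2.3. Gaussian Behavior

Call a deterministic function $F(x,t)$, possibly depending on $n$, *admissible* if its first three $t$-derivatives are bounded uniformly in $x,t,n$. We write $F$ and $F'$ for its value and $t$-derivative at $t=u(x)$, and set
$$
F^\perp=F-\mathbb E_xF-(\mathbb E_xF')\tilde u .
$$

**Lemma EC.3.** *For admissible $F$, we have $\operatorname{Var}\int F\to0$ and*
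$$
\mathbb E\sup_{|h|_*\le\sqrt n}\Big(\int F^\perp h\Big)^2\to0 .
$$

*Proof.* Let $B$ be a continuous positive semidefinite kernel whose operator norm on $L^2$ is at most $C$. Let $H(x,t)$ have two bounded $t$-derivatives, with $\mathbb E_xH=0$. We claim that
$$
\mathbb E\langle H,BH\rangle_{L^2}\le C\,\mathbb E\iint B(x,x')k_*(x,x')H'(x)H'(x')\,dx\,dx'+o(1).\tag{EC.8}
$$
To see this, apply the Poincaré inequality to $B^{1/2}H$. Taylor's formula, Lemma EC.1, and (EC.5) give $n\mathbb E\|D_zH-H'\Delta_z^0\|_2^2\to0$. By (EC.7), for an orthonormal basis $(e)$ of $(\mathscr H,|\cdot|_*)$,
$$
n\int\langle H'\Delta_z^0,B(H'\Delta_z^0)\rangle_{L^2}\mathsf P(dz)\le C\sum_e\langle H'e,B(H'e)\rangle_{L^2}.
$$
The sum equals the double integral in (EC.8), which proves the claim.

Taking $B=1$ and $H=F-\mathbb E_xF$ proves the first assertion, since $\iint|k_*|\le Cn^{-1/2}$.

The supremum in the second assertion equals $\langle F^\perp,BF^\perp\rangle_{L^2}$ with $B=nk_*$, whose operator norm is bounded by (EC.5). By (EC.8), its expectation is at most $C\,\mathbb E\langle H,B_2H\rangle_{L^2}+o(1)$. Here $H=F'-\mathbb E_xF'$ and $B_2(x,x')=nk_*(x,x')^2$. The kernel $B_2$ is positive semidefinite and has bounded row integrals, so (EC.8) applies again. It gives the bound $Cn\iint|k_*|^3+o(1)$, which tends to zero by (EC.5) and the Cauchy–Schwarz inequality. ∎

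The Poincaré inequality gives $\mathbb E|\tilde u|_*^2\le Cn$. Taking $h$ proportional to $\tilde u$ in Lemma EC.3, and choosing the sign of $F$ separately for each $x$, we obtain
$$
\int\big|\mathbb E_x[F\tilde u]-\sigma^2\,\mathbb E_xF'\big|\,dx\to0.\tag{EC.9}
$$
Fix $\varsigma\in(0,1)$, put $\bar\sigma^2=\sigma^2+\varsigma^2$, and define the standardized score
$$
G_z=\frac{\tilde u(x)+\varsigma W}{\bar\sigma(x)} .
$$
For $C^1$ functions $\varphi_x$ with $|\varphi_x'|\le1$, the function $F(x,t)=\mathbb E_W\varphi_x((t-\mu(x)+\varsigma W)/\bar\sigma(x))$ is admissible. Integration by parts in $W$ gives
$$
\mathbb E_x[G_z\varphi_x(G_z)-\varphi_x'(G_z)]=\bar\sigma^{-1}\big(\mathbb E_x[F\tilde u]-\sigma^2\mathbb E_xF'\big).
$$
The supremum of the left side over $\varphi_x$ bounds the 1-Wasserstein distance from the standard normal law (Chen et al. 2011, Lemma 2.4). By (EC.9), this distance tends to zero in $L^1(dx)$. Since $\mathbb E_xG_z^2=1$, it follows that
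$$
\text{the law of }G_z\text{ given }x\text{ tends to }\mathcal N(0,1)\text{ in 2-Wasserstein distance, in measure in }x.\tag{EC.10}
$$

### EC.2.4. Comparison with the Scalar Model

Define the multipliers and margins suggested by the scalar model:
$$
a_z^*=\frac{(1-y(m+sG_z))_+}{v},\qquad\zeta_z=ya_z^*,\qquad t_z^*=y(m+sG_z)+va_z^*,
$$
where $m,s,v$ are evaluated at $x$. Then $t_z^*\ge1$ and $a_z^*(t_z^*-1)=0$. For a point of $\Pi$, write $a_i^*=a_{Z_i}^*(\Pi-Z_i)$. Given $x$, the variables $y$ and $G_z$ are independent. So (4) and (EC.10) give, boundedly and in measure,
$$
\mathbb E_x\zeta_z\to0,\qquad p\,\mathbb E_x[\zeta_zG_z]\to-(1-\tau)ws,\qquad pv\,\mathbb E_x\zeta_z^2\to ws^2/\beta.\tag{EC.11}
$$

Let $c_x=c_w(\cdot,x)$, and define the centered random function $U=\mathcal I(\zeta_zc_x)$. Since $|D_z\zeta_{z'}|\le C|\Delta_z(x')|$, (EC.5) shows that
$$
n\mathbb E(D_z\zeta_{z'})^2\le C,\qquad n\mathbb E\big[h_x(x')^2(D_z\zeta_{z'})^2\big]\to0\quad\text{whenever }|h_x|_*\le C.\tag{EC.12}
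$$
Thus (EC.3) and the Cauchy–Schwarz inequality give
$$
n^{-1}\mathbb E\langle U,TU\rangle_w=\mathbb E\big[\zeta_z^2\langle c_x,Tc_x\rangle_w\big]+o(1),
$$
uniformly over deterministic operators $T$ of bounded norm. We apply this to the quadratic forms $|h|_w^2$, $n\int gh^2$ with arbitrary $|g|\le1$, and $n\|P_jh\|_2^2$. Proposition 1 and (EC.11) yield
$$
\frac{\mathbb E|U|_w^2}{n}\to\frac1\beta\int ws^2,\qquad\int|\mathbb E_xU^2-s^2|\to0,\qquad\mathbb E\|P_jU\|_2^2\le\frac{C_0M_j}{n}+o(1).\tag{EC.13}
$$
For the last bound, note that the operator with kernel $nc_w$ has norm at most $C_0$. Hence $n\int\|P_jc_x\|_2^2dx\le C_0\dim(\mathscr V_j)/n$.

**Lemma EC.4.** *There is a choice of $\varsigma=\varsigma(\tau,L)\le e^{-L}$ for which*
$$
\limsup_{n\to\infty}\Big\{\frac1n\mathbb E|u-U|_*^2+\mathbb E\big[a_z^*|t_z-1|\big]+\mathbb E(1-t_z)_+\Big\}\le C_\tau e^{-L}.
$$

*Proof.* Write $\mathrm{err}$ for any term that is $O(\varsigma)+o(1)$, with an implied constant independent of $\varsigma$. The optimality condition and the Mecke formula give the first identity below. The second follows from (EC.11) and (EC.13).
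$$
n^{-1}\mathbb E|u|_*^2=\mathbb E[a_z(t_z-ym)]+o(1),\qquad n^{-1}\mathbb E|U|_*^2=\mathbb E[a_z^*t_z^*]+o(1).\tag{EC.14}
$$
We bound the cross term in two ways.

*First bound.* By (EC.2) and (EC.11),
$$
n^{-1}\mathbb E\langle u,U\rangle_w=\mathbb E[\zeta_z\Delta_z(x)]=\mathbb E[a_z^*t_z]-\mathbb E[\zeta_zf(x)]=\mathbb E[a_z^*t_z]+(1-\tau)\int ws\bar\sigma+\mathrm{err}.
$$
Passing to $\langle\cdot,\cdot\rangle_*$ subtracts $(1-\tau)\int w\,\mathbb E_x[\tilde uU]$. By (EC.13), this is at most $(1-\tau)\int ws\sigma+o(1)$. Hence
$$
n^{-1}\mathbb E\langle u,U\rangle_*\ge\mathbb E[a_z^*t_z]+\mathrm{err}.\tag{EC.15}
$$

*Second bound.* Since $\langle u,U\rangle_*=\sum_ia_iY_iU(X_i)$, the Mecke formula and (EC.2) give
$$
n^{-1}\mathbb E\langle u,U\rangle_*=\mathbb E[ya_zU(x)]+\mathbb E[a_za_z^*c_w(x,x)]+n\mathbb E\big[y\,(D_{z'}a_z)\,c_w(x,x')\,D_z\zeta_{z'}\big].
$$
By Lemma EC.1, adding $z'$ changes the vector $(a_i)$ by a bounded amount in Euclidean norm. The Mecke formula therefore gives $n\mathbb E(D_{z'}a_z)^2\le C$. So the last term tends to zero by (EC.12). In the middle term, Proposition 1 lets us replace $c_w(x,x)$ by $v$.

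For the first term, let $F(x,t)=p(x)\,\mathbb E_x[yA(x,y(m_n(x)+t))]$. This function is admissible, and $F'\le0$. Lemmas EC.2 and EC.3, followed by (EC.13), give
$$
\mathbb E[ya_zU(x)]=\int(\mathbb E_xF')\,\mathbb E_x[\tilde uU]+o(1)\ge\int(\mathbb E_xF')\,s\sigma+o(1).
$$
Lemma EC.2 and (EC.9) give $\mathbb E[ya_zsG_z]=\int(\mathbb E_xF')\,s\sigma^2/\bar\sigma+o(1)$. Since $0\le\sigma-\sigma^2/\bar\sigma\le\varsigma$, we conclude that
$$
n^{-1}\mathbb E\langle u,U\rangle_*\ge\mathbb E[a_z(t_z^*-ym)]+\mathrm{err}.\tag{EC.16}
$$

*Conclusion.* Combining (EC.14)–(EC.16),
$$
n^{-1}\mathbb E|u-U|_*^2\le\mathbb E[(a_z-a_z^*)(t_z-t_z^*)]+\mathrm{err}\le\mathbb E[(a_z-a_z^*)(t_z-1)]+\mathrm{err}.
$$
If $t_z\ge1$, then $a_z(t_z-1)\le L/\lambda=e^{-L}$. If $t_z<1$, then $a_z\ge L/2$. Thus the expression in the lemma is at most
$$
e^{-L}+\mathbb E\big[(1+2a_z^*-L/2)_+(1-t_z)_+\big]+\mathrm{err}.
$$
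We have $\mathbb Et_z^2\le C_\tau L^2$. By (EC.10), $\limsup_n\mathbb E(1+2a_z^*-L/2)_+^2\le C_0e^{-L^2/C_0}$. Apply the Cauchy–Schwarz inequality and take $\varsigma$ small. ∎

We keep this choice of $\varsigma$. The next result says that $f$ and $(a_i^*)$ nearly satisfy the optimality conditions of the SVM.

**Proposition EC.1.** *Let $\varepsilon>0$. The following hold for all sufficiently small $\tau$, then all sufficiently large $L$, and then all sufficiently large $n$.*

*(i) With probability at least $1-\varepsilon$, both $|f|_0^2$ and $\sum_ia_i^*$ are within $\varepsilon n$ of $Vn$, and $\sum_ia_i^*|Y_if(X_i)-1|\le\varepsilon n$.*

*(ii) Define $h_0\in\mathscr H$ by $\sum_ia_i^*Y_ih(X_i)=\langle f,h\rangle_0+\langle h_0,h\rangle_1$ for all $h\in\mathscr H$. With probability at least $1-\varepsilon$, $|h_0|_1\le\varepsilon\sqrt n$.*

*(iii) $\mathbb E(f(x)-m-sG_z)^2\le\varepsilon$, and $\mathbb E\|P_ju\|_2^2\le C_0M_j/n+\varepsilon$ for all $j$.*

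*Proof.* Since $U$ is centered, Lemma EC.4 and (EC.13) show that each of
$$
n^{-1}\mathbb E|f-U|_0^2,\qquad n^{-1}|\mu|_*^2,\qquad\|\mu\|_2^2,\qquad\mathbb E\|\tilde u-U\|_2^2,\qquad\|\bar\sigma-s\|_2^2\tag{EC.17}
$$
has limit superior at most $C_\tau e^{-L}$. Together with (EC.13), this gives (iii).

By (EC.13) and (EC.14), $n^{-1}\mathbb E|U|_0^2\to(\beta^{-1}-1)\int ws^2$ and $\mathbb Ea_z^*\to(\beta^{-1}-1+\tau)\int ws^2$. Both limits tend to $V$ as $\tau\to0$. The Poincaré inequality, (EC.7), and Lemma EC.1 give
$$
\operatorname{Var}|u|_0^2\le C\,\mathbb E\Big[|u|_*^2\Big(1+n\int\Lambda\Big)\Big]+Cn=o(n^2).
$$
Moreover, $\sum_ia_i^*=\mathcal I(a^*)+n\int a_z^*\,\mathsf P(dz)$. The first term has variance $O(n)$ by (EC.3) and (EC.12). The second has variance $o(n^2)$ by Lemma EC.3, because averaging over $y$ and $W$ produces an admissible function. These facts and Lemma EC.4 give (i).

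For (ii), let $F(x,u(x))$ be $p(x)$ times the average of $\zeta_z$ over $y$ and $W$. Then $F$ is admissible, and the definition of $U$ gives
$$
\sum_ia_i^*Y_ih(X_i)=\langle U,h\rangle_0+n\int(wU+F)h .
$$
By (EC.10), $\mathbb E_xF\to0$ and $\bar\sigma\,\mathbb E_xF'\to-(1-\tau)ws$, boundedly and in measure. So, up to a term that vanishes in mean square,
$$
wU+F=\tau wU+(1-\tau)w\,(U-s\tilde u/\bar\sigma)+F^\perp .
$$
The first term has root mean square norm at most $C_0\tau+o(1)$. The second is controlled by (EC.17). The third is controlled by Lemma EC.3, since $|h|_*\le C_0|h|_1$. Finally, (EC.17) allows us to replace $\langle U,h\rangle_0$ by $\langle f,h\rangle_0$. ∎

## EC.3. An Upper Bound on the Norm

### EC.3.1. Small Eigenvalues of the Kernel Matrix

In the next two lemmas, the sample has deterministic size $n$, and $K=(k(X_i,X_{i'}))_{i,i'\le n}$. We use the matrix Rosenthal inequality (Mackey et al. 2014, Corollary 7.4). For even $r$ and i.i.d. vectors $e_i$, it gives
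$$
\mathbb E\operatorname{tr}\Big(\sum_{i\le n}e_i\otimes e_i\Big)^r\le C_r\Big[\operatorname{tr}(n\mathbb E\,e_1\otimes e_1)^r+n\mathbb E|e_1|^{2r}\Big].\tag{EC.18}
$$
The constant does not depend on the dimension, so the inequality extends to Hilbert spaces.

**Lemma EC.5.** *The sequence $\Xi_n=n^{-1}\operatorname{tr}(\kappa K^{-1})^4$ is bounded in probability.*

*Proof. Step 1: the least eigenvalue.* Choose $j$ with $2^j\asymp n(\log n)^2$. For $0\le a\le j$, put
$$
B_a=[-2^{-a},2^{-a}]\times[-2^{a-j},2^{a-j}]\times[-1,1]^{d-2}.
$$
For $i'\ne i$, the set $\{a:X_{i'}\in X_i+B_a\}$ is an interval. Suppose these intervals cover $\{0,\dots,j\}$. A greedy choice then splits this set into consecutive blocks, each covered by a different point. A given point covers a given block of length $b$ with probability at most $C2^{-j-b}$. With $\theta=Cn2^{-j}$, the probability that a cover exists for some $i$ is therefore at most
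$$
n\sum_{r\ge1}\binom j{r-1}\theta^r2^{-j-1}\le n2^{-j}\theta(1+\theta)^j\to0 .
$$
So, with probability tending to one, each $i$ has a box $X_i+B_{a(i)}$ that contains no other sample point.

Given values $y_i$, place at each $X_i$ a rescaled smooth bump of height $y_i$, supported in $X_i+\frac12B_{a(i)}$. The sum interpolates these values, and bumps with the same $a$ have disjoint supports. For $l=(a,j-a,0,\dots,0)$,
$$
1/S(\omega)\le C2^{\alpha j}\prod_b\big(1+|2^{-l_b}\omega_b|^{2\lceil\alpha\rceil}\big).
$$
The right side defines a sum of squared $L^2(\mathbb R^d)$ norms of derivatives, which is additive over disjoint supports. Summing over $a$ gives $y^\top K^{-1}y\le C(j+1)2^{(\alpha-1)j}|y|^2$. Hence $K\succeq\kappa(\log n)^{-C}\,\mathrm{Id}$ with probability tending to one.

*Step 2: counting small eigenvalues.* Let $\Psi$ be the autocorrelation of a smooth function supported in $[-\frac12,\frac12]$ with integral zero and unit $L^2$ norm. For $j\ge J$, let $T_j\asymp j^{d-1}$ be the number of shapes with $|l|=j$, and define
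$$
g(x)=T_j^{-1}\sum_{|l|=j}\prod_b\Psi(2^{l_b}x_b).
$$
Then $g(0)=1$ and $\hat g\ge0$. In one variable, $\sum_l\hat\Psi(2^{-l}t)\le C$ and $\sum_l2^{-\alpha l}\hat\Psi(2^{-l}t)\le C(1+|t|)^{-\alpha}$. It follows that $\hat g\le C/M_j$ and $2^{-\alpha j}M_j\hat g\le CS$. Let $B^{(j)}$ be the matrix $(g(X_i-X_{i'}))$ with its diagonal set to zero. With $\theta=2^{J-j}$,
$$
K\succeq C^{-1}\kappa\,\theta^\alpha(\mathrm{Id}+B^{(j)}).\tag{EC.19}
$$

Plancherel's theorem gives $n\int g^2\le C\theta$. The supports of terms with shapes $l^1,\dots,l^{2r}$ intersect in volume at most $2^{d-j}\prod_b2^{-\|l^b-l^1\|_1/(4r)}$. Expanding the power therefore gives
$$
n\int g^{2r}\le C_rn2^{-j}T_j^{1-2r}\le C_r(\log n)^{2-2r}.
$$

The matrix $B^{(j)}$ is four times the average, over uniformly random subsets $\mathcal A$, of its restriction to $\mathcal A\times\mathcal A^c$. By convexity of Schatten norms, $\mathbb E\operatorname{tr}(B^{(j)})^{2r}\le4^{2r}\mathbb E\operatorname{tr}(E^\top E)^r$. Here $E=(g(X_i-X'_{i'}))$, and $X'$ is an independent sample of size $n$.

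Write $g(x-x')=\langle e_x,e_{x'}\rangle$ with unit vectors $e_x$, and put $\Sigma=n\mathbb E\,e_X\otimes e_X$. Then $\operatorname{tr}\Sigma=n$ and $\|\Sigma\|\le Cn\|\hat g\|_\infty\le C\theta$. Apply (EC.18) to the rows of $E$, conditionally on $X'$.

- By the scalar case of (EC.18), the second term has expectation at most $C_rn[\theta^r+(\log n)^{2-2r}]$.
- The first term equals $\operatorname{tr}(\sum_{i'}\Sigma^{1/2}e_{X'_{i'}}\otimes\Sigma^{1/2}e_{X'_{i'}})^r$. By (EC.18) again, its expectation is at most $C_r[\operatorname{tr}\Sigma^{2r}+n\|\Sigma\|^r]\le C_rn\theta^r$.

By (EC.19), the expected fraction of eigenvalues of $K$ below $\kappa\theta^\alpha/(2C)$ is thus at most $C_r[\theta^r+(\log n)^{2-2r}]$. On the event of Step 1, only the levels $J\le j\le J+C\log\log n$ are needed to bound $\Xi_n$. Sum over these levels with weights $\theta^{-4\alpha}$, taking $r$ large. The expectation of $\Xi_n$ on that event is then bounded. ∎

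### EC.3.2. Repairing Violated Constraints

**Lemma EC.6.** *There are random variables $\Theta_n$, bounded in probability, with the following property. For every $e\in[0,\infty)^n$, some $h\in\mathscr H$ satisfies $Y_ih(X_i)\ge e_i$ for all $i$, and*
$$
|h|_0\le\Theta_n\sqrt n\,\Big(\frac1n\sum_ie_i^4\Big)^{1/4}.
$$

*Proof.* By duality, the least feasible norm is the supremum of $n^{-1/2}\sum_i|b_i|e_i$ over vectors $b$ with $Y_ib_i\ge0$ and $b^\top Kb=\kappa n$. By Hölder's inequality, it suffices to bound $n^{-1}\sum_i|b_i|^{4/3}$ over these vectors.

Condition on the inputs. Let $E_j$ be the span of the $j$ lowest eigenvectors of $K$. By Sauer's lemma, the vectors $g\in E_j$ and thresholds $t>0$ produce at most $(\mathrm en/j)^{2j}$ pairs of sets $(\{g_i>t\},\{g_i<-t\})$. Consider a pair whose union has size $r$. By the Chernoff bound, at least $\eta_0r/2$ of its indices have $Y_ig_i<0$, except with probability $\exp(-\eta_0r/8)$. We require this for all $j\ge1$ and all pairs with $r\ge r_j:=24\eta_0^{-1}j\log(\mathrm en/j)$. The failure probability is at most $\sum_{j\le n}(\mathrm en/j)^{-j}\to0$.

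Decompose $b=g+b'$ orthogonally, with $g\in E_j$. If $Y_ig_i<-t$, then $|b_i'|>t$. Hence, with $r_0=0$,
$$
\#\{i:|b_i|>2t\}\le r_j+C|b'|^2/t^2 .
$$
By the definition of $\Xi_n$, we have $|b'|^2\le n\,(n\Xi_n/(j+1))^{1/4}$. For $t>1$, choose $j=\lfloor n/t^2\rfloor$. The count is then at most $Cn(1+\Xi_n^{1/4})t^{-3/2}$. Integrate this tail and apply Lemma EC.5. ∎

We also need a standard consequence of symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12). Let $\mathscr G$ be a linear image of a Hilbert ball, consisting of functions bounded by $B$. For a Poisson process on $\mathscr X$ with intensity at most $C_0n_1$ times Lebesgue measure,
$$
\mathbb E\sup_{g\in\mathscr G}\sum_i|g(X_i)|\le C_0\Big(n_1\sup_{g\in\mathscr G}\|g\|_1+B\sqrt{n_1}\Big).\tag{EC.20}
$$

**Proposition EC.2.** *For every $\varepsilon>0$, $\Pr(\kappa_N\|\hat f_N\|_{\mathscr H}^2>(V+\varepsilon)N)\to0$.*

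*Proof.* Give the points of $\Pi$ independent uniform arrival times in $[0,1]$. Let $\mathscr F_t$ be generated by the points that arrive before $t$, and let $\tilde\Pi$ be the compensated process. The Clark–Ocone formula (Last and Penrose 2011) states that
$$
u=\mu+\int\mathbb E[\Delta_z\mid\mathscr F_t]\,\tilde\Pi(dt,dz),
$$
where $z$ is held fixed in the conditional expectation. Let $u_0$ be the same stochastic integral with $\Delta_z^0$ in place of $\Delta_z$. The Itô isometry, Lemma EC.1, and (EC.17) give
$$
\mathbb E|u-u_0|_*^2\le(C_\tau e^{-L}+o(1))n.\tag{EC.21}
$$

For any fixed $x'$, the value $u_0(x')$ is the terminal value of a martingale with jumps at most $C_\tau L$. By (EC.7), its predictable variation is at most $C_\tau L^2$. These bounds hold for every configuration. Inserting one deterministic point therefore preserves them, apart from one extra term of size at most $C_\tau L$. The Burkholder–Rosenthal inequality and the Mecke formula give
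$$
\mathbb E\sum_iu_0(X_i)^8\le C_\tau L^8n .
$$

Let $e_i=(1-Y_i(m_n+u_0)(X_i))_+$. Then $e_i\le(1-Y_if(X_i))_++|(u-u_0)(X_i)|$. By (EC.5) and (EC.20), $\mathbb E\sup_{|h|_*\le1}\sum_i|h(X_i)|\le C_\tau\sqrt n$. Now use Lemma EC.4, (EC.21), and Markov's inequality. With probability at least $1-C_\tau/L-o(1)$,
$$
\frac1n\sum_ie_i\le e^{-L/3},\qquad\frac1n\sum_ie_i^8\le L^9 .
$$
On this event, Hölder's inequality gives $n^{-1}\sum_ie_i^4\le e^{-4L/21}L^{27/7}$, which tends to zero as $L\to\infty$.

Apply Lemma EC.6 conditionally on $|\Pi|$, and add the resulting $h$ to $m_n+u_0$. The sum satisfies every margin constraint of $\Pi$. Its $|\cdot|_0$ norm is at most $|f|_0+|u-u_0|_*+|h|_0$. Let $n\to\infty$, then $L\to\infty$, and then $\tau\to0$. Proposition EC.1(i) proves the claim for a Poisson sample.

Finally, a Poisson sample of intensity $(1+\delta)N$ contains the first $N$ observations with probability tending to one. The optimal norm increases with the sample, and $n/\kappa_n$ is regularly varying with index $\alpha$. Let $\delta\to0$. ∎

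## EC.4. From the Smoothed Problem to the SVM

### EC.4.1. The Duality Gap

We have no a priori bound on $\|\hat f_N\|_2$. The next lemma serves in its place.

**Lemma EC.7.** *Fix $\delta>0$. For large $n$, every deterministic $g\in L^2$, and a sample of size $\lfloor\delta n\rfloor$,*
$$
\mathbb E\sup\Big\{\int gh:\ |h|_0\le\sqrt n,\ Y_ih(X_i)\ge0\text{ for all }i\Big\}\le C_\delta\|g\|_2 .
$$

*Proof.* Take independent batches of sizes $n_j=\lceil BM_j\rceil$, $j\ge0$, where $B$ is a large constant. Consider the expected supremum of $\int gh$ over $\|h\|_{\mathscr H}\le1$, subject to the sign constraints of batches $0,\dots,j$. Let $\Omega_j$ be its largest value over $\|g\|_2\le1$. Clearly $\Omega_{-1}\le C_0$.

On batch $j$, put
$$
\theta_i=\frac{g(X_i)\mathbf 1\{Y_ig(X_i)<0\}}{n_j\,p(X_i)\,\eta_i},
$$
where $\eta_i$ is $\eta(X_i)$ if $Y_i=1$ and $1-\eta(X_i)$ otherwise. The functional $\mathcal L(h)=\int gh-\sum_i\theta_ih(X_i)$ has mean zero for each fixed $h$. Moreover, $\int gh\le\mathcal L(h)$ whenever $h$ satisfies the sign constraints.

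Write $\mathcal L(h)=\int g'h+\mathcal L(h-P_jh)$ with $g'\in\mathscr V_j$. Both terms are centered sums of independent Hilbert-valued variables. Proposition 2 therefore gives
$$
\mathbb E\|g'\|_2^2\le\frac{C_0}{B}\|g\|_2^2,\qquad\mathbb E\sup_{\|h\|_{\mathscr H}\le1}\mathcal L(h-P_jh)^2\le C_02^{-\alpha j}\|g\|_2^2 .
$$
Since $g'$ is independent of the earlier batches, $\Omega_j\le(C_0/B)^{1/2}\Omega_{j-1}+C_02^{-\alpha j/2}$. For large $B$, this gives $\Omega_j\le C_02^{-\alpha j/2}$. The sample contains all batches up to $j=J-O_\delta(1)$, and $n/\kappa\asymp2^{\alpha J}$. ∎

**Lemma EC.8.** *Fix $\delta\in(0,1)$, and let $n=N/(1+\delta)$. For all sufficiently small $\tau$, then large $L$, and then large $N$, the following holds with probability at least $1-\delta$:*
$$
|\hat f_N-f|_0^2+\sum_{i\in\Pi}a_i^*\,|(\hat f_N-f)(X_i)|\le C_0\delta n .
$$

*Proof.* With probability tending to one, $\Pi$ is contained in the first $N-\lfloor\delta n/2\rfloor$ observations. Taking $h=\hat f_N$ in Proposition EC.1(ii) gives
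$$
\tfrac12|\hat f_N-f|_0^2+\sum_{i\in\Pi}a_i^*\big(Y_i\hat f_N(X_i)-1\big)=\tfrac12|\hat f_N|_0^2+\tfrac12|f|_0^2-\sum_{i\in\Pi}a_i^*+\langle h_0,\hat f_N\rangle_0+n\int h_0\hat f_N .
$$
Every term on the left is nonnegative. By Proposition EC.2, $|\hat f_N|_0^2\le((1+\delta)^\alpha V+\varepsilon)n$ with probability tending to one. By Proposition EC.1, the first four terms on the right then total at most $C_0(\delta+\varepsilon)n$, except with probability $2\varepsilon$.

The function $h_0$ depends only on $\Pi$. Apply Lemma EC.7, conditionally on $\Pi$, to the last $\lfloor\delta n/2\rfloor$ observations. By Markov's inequality, the fifth term is at most $C_\delta\sqrt\varepsilon\,n$, except on a further event of probability $\sqrt\varepsilon$. Choose $\varepsilon$ small in terms of $\delta$, and add the bound on $\sum_ia_i^*|Y_if(X_i)-1|$ from Proposition EC.1(i). ∎

### EC.4.2. Proof of Theorem 1

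Fix $\delta'\in(0,1/2)$. We choose $\delta\le\delta'^2$ in Step 3. Put $n=N/(1+\delta)$, $n'=N/(1+\delta')$, and $n_1=n-n'\ge\delta'N/4$. Couple Poisson initial segments $\Pi'\subset\Pi$ of intensities $n'$ and $n$, so that $\Pi\setminus\Pi'$ is a Poisson process independent of $\Pi'$.

Let $f'$ and $f$ be the two smoothed solutions, with common parameters $\tau$ and $L$. Choose these parameters so that Lemma EC.8 holds for both, and so that Proposition EC.1 holds with $\varepsilon=\delta$. Put $g=\hat f_N-f$.

Call a quantity *small* if, for large $N$, it is at most $\vartheta(\delta')$ with probability at least $1-\vartheta(\delta')$, where $\vartheta(\delta')\to0$ as $\delta'\to0$. The function $\vartheta$ must not depend on $\tau$ or $L$.

*Step 1: $\|f-f'\|_2$ is small.* By Lemma EC.8, $|f-f'|_0^2\le C_0\delta'n$ with probability at least $1-2\delta'$. On this event, (1) gives
$$
\|(\mathrm{Id}-P_{J-j})(f-f')\|_2^2\le C_02^{\alpha j}\delta' .
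$$
Proposition EC.1(iii) gives $\mathbb E\|P_{J-j}(f-f')\|_2^2\le C_0(2^{-j}+\delta)$. Take $2^j\asymp\delta'^{-1/(\alpha+1)}$.

*Step 2: $g$ is small on a conditionally Poisson set.* Let
$$
\mathcal B=\{i\in\Pi\setminus\Pi':\ Y_if'(X_i)\le0\},\qquad b=\frac1{2\sup v}.
$$
If $a_z^*<b$, then $y(m+sG_z)>1/2$. The Mecke formula gives
$$
\frac1{n_1}\mathbb E\#\{i\in\mathcal B:a_i^*<b\}\le\Pr\big(|f'(x)-m-sG_z|>\tfrac12\big).
$$
The right side is small, by Step 1 and Proposition EC.1(iii). By Lemma EC.8, the remaining points of $\mathcal B$ contribute at most $C_0\delta n/b$ to $\sum|g(X_i)|$. Hence
$$
\frac1{n_1}\sum_{i\in\mathcal B}\min(1,|g(X_i)|)\quad\text{is small}.\tag{EC.22}
$$

*Step 3: $g$ is small in measure.* At every $x$, at least one label $y$ satisfies $yf'(x)\le0$. So, conditionally on $\Pi'$, the inputs of $\mathcal B$ form a Poisson process with intensity $n_1\bar p$, where $\eta_0p\le\bar p\le p$.

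Now choose $j$ with $2^{-j}\le\delta'^2$. The sets $\{|h|>t\}$, for $h\in\mathscr V_{J-j}$ and $t>0$, have VC dimension at most $C_02^{-j}n$. A class of VC dimension $D$ has expected uniform deviation at most $C_0\sqrt{D/n_1}$. Integrating over $t\in(0,1)$ gives
$$
\mathbb E\sup_{h\in\mathscr V_{J-j}}\Big|\frac1{n_1}\sum_{i\in\mathcal B}\min(1,|h(X_i)|)-\int\min(1,|h|)\,\bar p\Big|\le C_0\sqrt{\delta'} .
$$
Let $\mathscr G=\{h-P_{J-j}h:|h|_0^2\le C_0\delta n\}$. By (1) and (EC.20),
$$
\sup_{h\in\mathscr G}\|h\|_1+\frac1{n_1}\mathbb E\sup_{h\in\mathscr G}\sum_{i\in\mathcal B}|h(X_i)|\le C_02^{\alpha j/2}\sqrt{\delta/\delta'} .
$$
Choose $\delta$ so that the right side is at most $\delta'$. By Lemma EC.8, $g-P_{J-j}g\in\mathscr G$ with probability at least $1-\delta$. The last two displays and (EC.22) show that $\int\min(1,|\hat f_N-f|)$ is small.

*Step 4: the limit.* Let $F_0$ be bounded with three bounded derivatives, and let $g_0$ be bounded and measurable. By Lemma EC.3, the variance of $\int g_0F_0(f)$ tends to zero. By Proposition EC.1(iii) and (EC.10), its mean is within $O(\sqrt\delta)+o(1)$ of $\int g_0\,\mathbb EF_0(m+sG)$, with $G$ standard normal. Step 3 allows us to replace $f$ by $\hat f_N$.

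Let $\delta'\to0$, taking $\tau\to0$ as well. Then $\int g_0F_0(\hat f_N)$ converges in probability to the Gaussian integral with the parameters of Section 4. The limiting laws have uniformly bounded densities. Bounding indicators above and below by smooth functions therefore proves the first assertion. The formula for the test error follows from the choices $g_0=\eta p$ and $g_0=(1-\eta)p$ at $t=0$, because $m$ has the sign of $2\eta-1$. ∎

### EC.4.3. Proof of Theorem 2

The limit of the norm follows from Proposition EC.1(i) and Lemma EC.8 on letting $\delta\to0$.

By uniqueness of the solution and the multipliers, the $N$th observation is a support vector exactly when $Y_N\hat f_{N-1}(X_N)<1$. By exchangeability, the probability of this event equals the expected fraction of support vectors. By Theorem 1 and (4), it converges to $\int qp$. ∎

### EC.4.4. Proof of Corollary 1

Replacing $\eta$ by $1-\eta$ exchanges $\xi_+$ and $\xi_-$. So the formula for $\mathcal E(\rho)$ follows from Theorem 1.

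Let $\eta=1-\rho$ and $\rho\to0$. Then $I(\xi_+)/I(\xi_-)\to0$. Since $T(\xi_+)+T(\xi_-)=0$, with $T$ as in Section EC.1.3, we must have $\xi_+\to-\infty$ and $\xi_-\to\infty$. The ratio $\Phi(\xi)/I(\xi)$ is asymptotic to $|\xi|$ at $-\infty$ and tends to zero at $+\infty$. The second equation of (3) therefore gives $\xi_-\sim\alpha|\xi_+|/(\alpha-1)$. The first then gives $\xi_+^2\sim2\log(1/\rho)$. Consequently,
$$
-\log\mathcal E(\rho)\sim\frac{(\xi_--\xi_+)^2}{8}\sim\Big(\frac{2\alpha-1}{2\alpha-2}\Big)^2\log\frac1\rho ,
$$
and
$$
q=(\alpha-1)\,\rho\,I(\xi_-)(\xi_++\xi_-)\sim\frac{2\alpha}{\alpha-1}\,\rho\log\frac1\rho .\qquad∎
$$
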